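\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EQ}{\mathrm{EQ}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\D}{\mathsf{D}}

\title{The Price of an Invariant State in Recurrent Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent network can be pushed towards permutation invariance by penalizing the dependence of its hidden state on the input order. The task, however, only requires an invariant output. We ask what the stronger requirement costs, and show that it can force the network to use as much memory as storing its input. For every odd $k\ge3$ we give an RNN on $[0,1]^k$ with $k+1$ state coordinates whose decisions are exactly invariant on all inputs. When $n-1$ is a power of two, a continuous RNN with an invariant state needs at least $(k-1)(n-1)+1$ coordinates to make the same decisions on length $n$. This number is exactly optimal on a suitable subset of the cube, and the order $kn$ is optimal for every $n$. It follows that an RNN can be arbitrarily close to invariant and yet far from every invariant-state RNN of comparable dimension.

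In contrast, an exactly invariant Lipschitz score computed in dimension $d$ can always be computed with an invariant state in dimension $2d+1$. We also prove an exponential gap in the number of neurons for a familiar task, estimating the diameter of a point cloud.
\end{abstract}

\section{Introduction}
Many inputs to neural networks, such as point clouds, have no natural order. The usual architectures for them embed each element and pool the results by a sum \citep{zaheer} or a maximum \citep{qi}, so that order cannot matter.

Cohen-Karlik, Ben David and Globerson \citep{sire} proposed a different route. They train an unconstrained RNN with update $f$ and add the regularizer
\begin{equation}\label{eq:sire}
R_{SIRE}(f)=\mathbb{E}\,\big\|f(s,x,x')-f(s,x',x)\big\|^2 ,
\end{equation}
where $s$ ranges over reachable states. When the integrand vanishes, the \emph{state} reached on any subsequence of the data is independent of order. This is more than the task requires, since only the \emph{output} is observed. It leads to the question we study: if a small RNN has an invariant output, is there a small RNN with the same output and an invariant state?

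For finite automata the answer is yes. If the output is invariant at every length, merging states with identical futures produces an automaton whose updates commute. One may expect real-valued states to behave similarly, particularly since a set carries less information than a sequence.

Here we show that they do not. Our example stores the first input and checks whether all later inputs have the same label. Its decision does not depend on order, and its updates commute at every reachable state except the initial one. Removing this one exception raises the required dimension from $k+1$ to $\Theta(kn)$. For $1025$ points in $\R^3$, it rises from $4$ to at least $2049$. The cause is topological. An ordered tuple of similar elements can be summarized by its first entry. We prove that a continuous summary of an unordered tuple may need as many dimensions as the whole tuple.

The same construction shows that approximate invariance cannot be rounded to exact invariance. Thus the soft enforcement advocated in \citep{sire} admits compact models that no compact model with zero penalty approximates.

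Section~\ref{sec:form} sets up the definitions, and Section~\ref{sec:main} proves the main result. Section~\ref{sec:cheap} gives a condition under which an invariant state is cheap. Section~\ref{sec:diam} proves an exponential gap for an explicit ReLU network. Earlier work is reviewed in Section~\ref{sec:related}.

\section{Formulation}\label{sec:form}
Inputs come from a compact set $\cX\subset\R^k$. An RNN of dimension $d\ge1$ consists of an initial state $s_0\in\R^d$, a continuous update $f:\R^d\times\cX\to\R^d$, and an arbitrary readout $g:\R^d\to\R$. We write $f(s,x_1,\dots,x_t)$ for the state reached from $s$ by reading $x_1,\dots,x_t$. The output is
\[
F(x_1,\dots,x_n)=g\big(f(s_0,x_1,\dots,x_n)\big).
\]
Our lower bounds assume only that $f$ is continuous. They therefore hold for every depth and width of the cell and every continuous activation.

\begin{definition}
An RNN is \emph{$\epsilon$-invariant} on length $n$ if reordering a sequence in $\cX^n$ changes $F$ by at most $\epsilon$. It is \emph{output invariant} if this holds with $\epsilon=0$.
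\end{definition}

\begin{definition}
An RNN is \emph{state invariant} on length $n$ if $f(s_0,\cdot)$ is a symmetric function on $\cX^t$ for every $t\le n$. It is \emph{commutative} if $f(s,x,x')=f(s,x',x)$ for all reachable $s$ and all $x,x'\in\cX$.
\end{definition}

State invariance is the subset-permutation invariance of \citep{sire} for data with full support. A commutative RNN has $R_{SIRE}=0$ and is state invariant, and a state invariant RNN is output invariant. Sum pooling and max pooling of $d$ continuous features are commutative RNNs of dimension $d$.

All our examples have the following form.

\begin{definition}
Let $\psi:\R^k\times\cX\to[0,\infty)$ be continuous. The \emph{anchor RNN} of $\psi$ has state $(a,\rho)\in\R^k\times\R$, initial state $(0,-1)$, and update
\begin{equation}\label{eq:anchor}
a'=a+\max(-\rho,0)\,x,\qquad \rho'=\max\big(\rho,\psi(a',x)\big).
\end{equation}
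\end{definition}

After $t\ge1$ inputs its state is $(x_1,\max_{i\le t}\psi(x_1,x_i))$. Hence its updates commute at every reachable state other than $s_0$. If $\psi$ is a pseudometric, then $\rho$ lies between half the $\psi$-diameter of the inputs and the full diameter.

The dimension $\dim$ of a topological space means its covering dimension. We use the following classical facts \citep{engelking}.
\begin{itemize}
\item[(D1)] A compact metric space of dimension at most $m$ embeds in $[0,1]^{2m+1}$ (Menger--N\"obeling).
\item[(D2)] The dimension of a compact metric space is at most its Hausdorff dimension (Szpilrajn).
\item[(D3)] For compact metric spaces, dimension is subadditive under products and is preserved by open finite-to-one surjections.
\item[(D4)] A metrizable space has the same dimension as its Stone--\v{C}ech compactification. A continuous map from a compact Hausdorff space of dimension at most $r$ to a compact metric space factors through a compact metric space of dimension at most $r$ (Marde\v{s}i\'c).
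\end{itemize}
We write $\SP^t(Y)$ for the space of multisets of $t$ points of $Y$, that is, $Y^t$ modulo permutations.

\section{Compact RNNs with No Compact Invariant State}\label{sec:main}
Given a label map $\ell$ on the inputs, let $\EQ(x_1,\dots,x_n)=1$ if $\ell(x_1)=\dots=\ell(x_n)$, and let it be $0$ otherwise. This function is permutation invariant.

\begin{theorem}\label{thm:main}
Let $k=2r+1\ge3$. There are a compact set $Z\subset[0,1]^k$ of dimension $r$ and a continuous map $\ell$ from $\R^k$ to a compact metric space with the following properties. Let $\cX$ be $Z$ or $[0,1]^k$, let $n\ge2$, and let $q$ be the largest power of two smaller than $n$.
\begin{itemize}
\item[(a)] A single RNN of dimension $k+1$, with a locally Lipschitz update and a threshold readout, computes $\EQ$ on all lengths. Its updates commute at every reachable state except $s_0$.
\item[(b)] Every state invariant RNN that computes $\EQ$ on $\cX^n$ has dimension at least $(k-1)q+1$.
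\item[(c)] Some commutative RNN of dimension $2\dim(\cX)(n-1)+1$ computes $\EQ$ on $\cX^n$.
\end{itemize}
\end{theorem}

Since $q\ge n/2$, the least dimension of an invariant state is $\Theta(kn)$ on both domains. For $\cX=Z$ and $n-1$ a power of two, it is exactly $(k-1)(n-1)+1$. The RNN in (c) stores the entire multiset of its first $n-1$ inputs, so in this case not even one coordinate can be saved over storing everything.

The smallest case explains the mechanism. Take a finely triangulated two-dimensional complex of labels. Its edges form a graph, which can be drawn in the input space $\R^3$, although the triangles in general cannot. Now consider pairs of inputs on the boundary of one small triangle. The ordered pairs form a torus, in which the curve of doubled points $(x,x)$ bounds nothing. The unordered pairs form a M\"obius band, and this curve is its boundary. So, modulo $2$, unordered pairs fill in the missing triangle, and an invariant state must accommodate the whole two-dimensional complex. We will show that each further doubling of the number of inputs doubles the dimension again.

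The proof uses two lemmas. The first provides the labels. Let $Q=[0,1]^{\mathbb N}$ with the metric $\mathrm{dist}(y,y')=\sup_i|y_i-y'_i|/i$.

\begin{lemma}\label{lem:lift}
Let $Y_1,Y_2,\ldots\subset Q$ be finite polyhedra of dimension $r$. There are a compact set $Z\subset[0,1]^{2r+1}$ of dimension $r$, a continuous map $\ell:\R^{2r+1}\to Q$, and continuous maps $e_i:Y_i\to Z$ such that $\ell(e_i(y))=y$ for all $i$ and all $y\in Y_i$.
\end{lemma}

The second lemma is the central step. All chains have coefficients in $\mathbb F_2$. We write $C_*$ for simplicial chains, $S_*$ for singular chains, and $B^{(r)}$ for the $r$-skeleton of a complex or simplex $B$. The support of a singular chain is the union of the images of its simplices.

\begin{lemma}\label{lem:fill}
Let $r\ge1$, let $q$ be a power of two, and let $B$ be a finite simplicial complex of dimension at most $rq$. There is a chain map $\gamma:C_*(B)\to S_*(\SP^q(B^{(r)}))$ that sends each vertex to a single point and each simplex $\sigma$ to a chain supported in $\SP^q(\sigma^{(r)})$.
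\end{lemma}

Both lemmas are proved in the Appendix. We also need the homological van Kampen--Flores theorem of Goaoc, Pat\'ak, Pat\'akov\'a, Tancer and Wagner. Let $K_N$ be the $N$-skeleton of the simplex with $2N+3$ vertices.

\begin{theorem}[\citep{goaoc}]\label{thm:vkf}
If a chain map $C_*(K_N)\to S_*(\R^{2N})$ sends each vertex to an odd number of points, then the images of some two disjoint faces of $K_N$ have intersecting supports.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Place $K_N$ in $Q$ with its vertices at the first $2N+3$ unit vectors, and let $B_{N,j}$ be its $j$th barycentric subdivision. Apply Lemma~\ref{lem:lift} to all the polyhedra $B_{N,j}^{(r)}$ with $N\ge r$ and $j\ge1$. This gives $Z$, $\ell$ and maps $e_{N,j}$. Put $\Delta(x,x')=\mathrm{dist}(\ell(x),\ell(x'))$.

(a) Let $\psi(a,x)$ be the Euclidean distance from $(a,x)$ to the closed set $\{\Delta=0\}\subset\R^{2k}$. This function is Lipschitz. Its anchor RNN ends with $\rho=0$ exactly when every label equals the first one.

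(b) Let $N=rq$, and consider a state invariant RNN of dimension at most $2N=(k-1)q$. We regard its states as points of $\R^{2N}$. For each $j$, state invariance at length $q$ gives a continuous map
\[
\Phi_j:\SP^q\big(B_{N,j}^{(r)}\big)\to\R^{2N},\qquad
\Phi_j(y_1,\dots,y_q)=f\big(s_0,e_{N,j}(y_1),\dots,e_{N,j}(y_q)\big).
\]
Compose the subdivision map $C_*(K_N)\to C_*(B_{N,j})$, the map $\gamma$ of Lemma~\ref{lem:fill}, and the chain map induced by $\Phi_j$. The result sends each vertex to a point. It sends a face $\tau$ of $K_N$ to a chain supported in the union of the sets $\Phi_j(\SP^q(\sigma^{(r)}))$, over the simplices $\sigma\subset\tau$ of $B_{N,j}$.

By Theorem~\ref{thm:vkf}, there are simplices $\sigma,\sigma'$ of $B_{N,j}$ lying in disjoint faces of $K_N$, and multisets $A_j\subset\sigma^{(r)}$ and $A'_j\subset\sigma'^{(r)}$, with $\Phi_j(A_j)=\Phi_j(A'_j)$. Every point of $K_N$ has a coordinate of size at least $1/(2N+3)$ among its first $2N+3$. Hence points of disjoint faces are at distance at least
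\[
\delta=(2N+3)^{-2}.
\]
The diameters of $\sigma$ and $\sigma'$ tend to zero as $j\to\infty$. Order the multisets $e_{N,j}(A_j)$ and $e_{N,j}(A'_j)$ arbitrarily, and pass to a subsequence along which they converge in $Z^q$, say to $(x_1,\dots,x_q)$ and $(x'_1,\dots,x'_q)$. By continuity, the label is constant on each limit tuple, $\Delta(x_1,x'_1)\ge\delta$, and the two tuples lead to the same state.

Append $n-q\ge1$ copies of $x_1$ to both tuples:
\begin{equation}\label{eq:pair}
\mathbf u=(x_1,\dots,x_q,x_1,\dots,x_1),\qquad
\mathbf u'=(x'_1,\dots,x'_q,x_1,\dots,x_1).
\end{equation}
Then $F(\mathbf u)=F(\mathbf u')$, whereas $\EQ(\mathbf u)=1$ and $\EQ(\mathbf u')=0$.

(c) Take as state space the disjoint union of $\SP^0(\cX),\dots,\SP^{n-1}(\cX)$, the interval $[0,1]$, and an absorbing point. The first $n-1$ updates add the input to the multiset. The $n$th returns the $\Delta$-diameter of all $n$ inputs, and any further update leads to the absorbing point. These updates are continuous and commute, and the readout tests whether the diameter is zero. By (D3), the state space has dimension at most $\dim(\cX)(n-1)$. Embed it using (D1), and extend the update to the ambient Euclidean space by Tietze's theorem.
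\end{proof}

\subsection{Approximate Invariance Cannot Be Rounded}
The threshold in part (a) has no margin. The gap persists for smooth scores and uniform approximation if we allow an arbitrarily small dependence on order.

\begin{corollary}\label{cor:soft}
Let $k,\cX,n,q$ be as in Theorem~\ref{thm:main}, and let $\epsilon>0$. There is an RNN of dimension $k+1$, with locally Lipschitz $f$ and $g$ and outputs in $[0,1]$, that is $\epsilon$-invariant on all lengths. Every state invariant RNN of dimension at most $(k-1)q$ differs from it by at least $1/2$ somewhere on $\cX^n$.
\end{corollary}

Below this dimension, no state invariant RNN approximates the given one better than the constant $1/2$ does.

\begin{proof}
Let $\eta=2^{-1/\epsilon}\delta/2$. Keep the first $\lceil2/\eta\rceil$ coordinates of $\ell$, and replace each by a polynomial that is within $\eta/4$ of it on the cube. The formula for $\Delta$ then gives a locally Lipschitz pseudometric $\psi$ with $|\psi-\Delta|\le\eta$ on $\cX^2$. Use its anchor RNN, with readout $1+\epsilon\log_2(2\rho/\delta)$ clipped to $[0,1]$ and set to $0$ for $\rho\le0$. Reordering changes $\rho$ by a factor of at most two, so it changes the output by at most $\epsilon$.

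A state invariant RNN of dimension at most $(k-1)q$ has equal outputs on a pair as in \eqref{eq:pair}. The anchor RNN has $\rho\le\eta$ on $\mathbf u$ and $\rho\ge\delta-\eta\ge\delta/2$ on $\mathbf u'$, so its outputs are $0$ and $1$.
\end{proof}

\subsection{Invariance versus Subset Invariance}
In \citep{sire}, an RNN is called permutation invariant with respect to a distribution if its final state is invariant on the supported sequences. It is subset-permutation invariant if the same holds for their subsequences. These two notions exhibit the same gap.

Take a distribution whose support consists of the sequences in $\cX^n$ with $\Delta$-diameter at most $\delta/4$ or at least $\delta$, and let the task be to tell which case holds. The anchor RNN of $\Delta$ ends with $\rho\le\delta/4$ or $\rho\ge\delta/2$. With one more coordinate as a counter, it can erase $a$ at step $n$ and replace $\rho$ by the answer, using a continuous update. So dimension $k+2$ suffices for the first notion.

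The labels on $Z$ include two at distance $1$. Hence every sequence shorter than $n$ extends to a supported one, and the second notion forces state invariance at length $q$. This is all that the proof of part (b) uses, and both sequences in \eqref{eq:pair} are supported. The second notion therefore requires dimension at least $(k-1)q+1$.

\section{When an Invariant State Is Cheap}\label{sec:cheap}
Theorem~\ref{thm:main} has exactly invariant decisions, and Corollary~\ref{cor:soft} has nearly invariant scores. If a Lipschitz score is exactly invariant, the cost no longer depends on $n$.

\begin{theorem}\label{thm:cheap}
Suppose an RNN of dimension $d$ has locally Lipschitz $f$ and $g$ and is output invariant on length $n$. Then a commutative RNN of dimension $2d+1$ has the same output on $\cX^n$.
\end{theorem}

\begin{proof}
We follow the minimization of automata. For $t\le n$, let $R_t\subset\R^d$ be the compact set of states reached after $t$ inputs. Map $s\in R_t$ to the function $g(f(s,\cdot))$ on $\cX^{n-t}$, and let $P_t$ be the image, with the uniform metric. This map is Lipschitz, so $P_t$ is compact and has Hausdorff dimension at most $d$. By (D2), $\dim P_t\le d$.

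Take as state space the disjoint union of $P_0,\dots,P_n$ and an absorbing point. For $t<n$, the input $x$ sends $\phi\in P_t$ to $\phi(x,\cdot)\in P_{t+1}$. From $P_n$ it leads to the absorbing point. The update is continuous. By output invariance, every $\phi\in P_t$ is a symmetric function, so the updates commute. An element of $P_n$ is the required output. Embed by (D1) and extend by Tietze's theorem as before.
\end{proof}

\section{An Exponential Gap for Point Clouds}\label{sec:diam}
The labels in Theorem~\ref{thm:main} are complicated, and the theorem counts coordinates rather than neurons. We now give a gap for an explicit small network. The task is a multidimensional version of the \textit{range} task used in \citep{sire}.

Fix $C>2$, let $j=\lceil4C^2\rceil$, and equip $\cX=[-kj^2,kj^2]^k$ with the $\ell_1$ or $\ell_2$ norm. Call a sequence \emph{tight} if its diameter is at most $1$, and \emph{spread} if its diameter is at least $C$. The anchor RNN of $\|a-x\|$ separates the two cases with a margin. For the $\ell_1$ norm it can be built from $O(k)$ ReLU units: replace the product in \eqref{eq:anchor} by clipping each coordinate of $x$ to $\pm kj^2\max(-\rho,0)$.

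\begin{theorem}\label{thm:diam}
Suppose $8jd+1\le e^{k/(2j)}$ and $2(d+1)^j\le n$. Every RNN of dimension $d$ that is output invariant on length $n$ has the same output on some tight sequence and some spread sequence. This also holds for an arbitrary update with at most $2^d$ states.
\end{theorem}

For fixed $C$ and $n\ge2e^{k/2}$, exact invariance thus raises the size from $O(k)$ neurons to $e^{\Omega(k/C^2)}$ state coordinates.

Fix an output invariant RNN, and write $+$ for the union of multisets. For multisets $A,A'$ of the same size $t\le n$, write $A\approx A'$ if $F(A+E)=F(A'+E)$ for all multisets $E$ of size $n-t$. This holds whenever some orderings of $A$ and $A'$ lead to the same state. Such relations can be added, by replacing one part at a time, provided the total size is at most $n$. We say that a set $U\subset\cX$ \emph{hides} a point $x$ at cost $c\le n$ if there are $A\approx A'$ with $|A|\le c$, $A\subset U$ and $x\in A'$. It hides a set if it hides each of its points.

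\begin{lemma}\label{lem:compose}
If $U$ hides $V$ at cost $c$, $V$ hides $x$ at cost $c'$, and $cc'\le n$, then $U$ hides $x$ at cost $cc'$.
\end{lemma}

\begin{lemma}\label{lem:few}
Suppose the RNN has dimension $d$, or has at most $2^d$ states, where $1\le d<n$. Let $U_0,\dots,U_m\subset\cX$ be path-connected sets with a common point. For all but at most $d$ indices $i$, the union of the other sets hides $U_i$ at cost $d+1$.
\end{lemma}

The proofs are in the Appendix. We use the lemmas to hide a straight path of $j$ steps inside a random set of radius about $\sqrt j$ steps.

\begin{proof}[Proof of Theorem~\ref{thm:diam}]
Let $\omega=\|(1,\dots,1)\|$, and enlarge the space by the factor $4\sqrt j\,\omega$. Diameter at most $4\sqrt j\,\omega$ now means tight, and diameter at least $2j\omega$ implies spread. Put $m=8jd$ and $M=4kj^2$. All points below have coordinates of size at most $M+j$, so they lie in the enlarged cube.

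Independently choose $v$ uniformly from $\{-M,\dots,M\}^k$, and $\theta$ and $w_{i,l}$ uniformly from $\{\pm1\}^k$, for $1\le i\le j$ and $1\le l\le m$. Define the Minkowski sums
\[
H_0=\{0\},\qquad H_i=H_{i-1}+\bigcup_{l=1}^m[0,w_{i,l}].
\]
Each $H_i$ is path-connected and contains $0$.

We first bound the size of $H_j$. It lies in the convex hull of at most $(m+1)^j\le e^{k/2}$ points, each a sum $Y$ of at most $j$ independent sign vectors. The standard sub-Gaussian estimate gives $\mathbb E\exp(\|Y\|_2^2/(4j))\le2^{k/2}$, so $\Pr[\|Y\|_2^2>4jk]\le2^{k/2}e^{-k}$. The hypothesis implies $k\ge5$. By a union bound, with probability at least $1-(2/e)^{k/2}>1/2$, every point of $H_j$ has norm at most $2\sqrt j\,\omega$.

Next fix $i$, condition on $v$ and $H_{i-1}$, and put $w_{i,0}=\theta$. The sets $v+[0,w_{i,l}]+H_{i-1}$, for $0\le l\le m$, are exchangeable, path-connected, and contain $v$. The union of those with $l\ge1$ is $v+H_i$. By Lemma~\ref{lem:few}, the probability that $v+H_i$ fails to hide $v+\theta+H_{i-1}$ at cost $d+1$ is at most $d/(m+1)<1/(8j)$.

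Given all the sign vectors, the laws of $v$ and $v+(j-i)\theta$ are within total variation distance $kj/(2M+1)<1/(8j)$. Therefore, except with probability less than $1/(4j)$,
\begin{equation}\label{eq:step}
v+(j-i)\theta+H_i\quad\text{hides}\quad v+(j-i+1)\theta+H_{i-1}\quad\text{at cost }d+1 .
\end{equation}
The same holds with $-\theta$ in place of $\theta$. So there is an outcome in which all $2j$ of these events occur and the bound on $H_j$ holds.

Chaining \eqref{eq:step} by Lemma~\ref{lem:compose}, the set $v+H_j$ hides both $v+j\theta$ and $v-j\theta$ at cost $(d+1)^j$. Add the two resulting relations, and pad both sides to length $n$ with copies of $v$. One side lies in $v+H_j$ and is tight. The other contains $v\pm j\theta$ and is spread.
\end{proof}

\section{Related Work}\label{sec:related}
The regularizer \eqref{eq:sire} and subset-permutation invariance were introduced in \citep{sire}, and Ong and Veli\v{c}kovi\'c \citep{ong} interpret the regularizer through commutative monoids. Known dimension bounds for set models concern a particular pooling operation, or the ability to represent all invariant functions. For scalar inputs, sum pooling needs dimension $n$ in general \citep{wagstaff19,wagstaff22}, as does any continuous injective aggregator \citep{corso}. For inputs in $\R^k$, universal sum pooling needs between $k(n-1)$ \citep{syed} and $2kn+1$ \citep{dymgortler} dimensions. Theorem~\ref{thm:main} gives a bound of this order against every state invariant recurrence, for a target that an order-dependent RNN computes in dimension $k+1$. For Boolean inputs and networks that may revisit them, Bhattacharyya \citep{bhatt} shows that symmetric internal computation costs only a nearly linear number of additional parameters.

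The closest earlier question is that of Feldman et al.\ \citep{feldman}, who note that a streaming algorithm for a symmetric function may have an order-dependent state. With memory measured in bits, they convert any deterministic algorithm for a total symmetric function into an unordered distributed one with comparable message size, and show that this fails for promise problems. Our function $\EQ$ is total. Storing the first point is the standard way to estimate a diameter in a stream. Recent lower bounds for arbitrary constant approximation factors \citep{khanna,padaki,giliberti} allow randomization but require the algorithm to handle deletions. Theorem~\ref{thm:diam} is deterministic, uses insertions only, and covers real-valued states. Lemma~\ref{lem:few} follows the use of the Borsuk--Ulam theorem in \citep{corso,wagstaff22,syed}, and the exchangeability step is the sampling argument of \citep{gw}.

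Several topological ideas in Section~\ref{sec:main} have precedents. Obstructions to making choices from an unordered set appear in the work of Smale and Vassiliev on root finding \citep{smale,vassiliev}, and in the impossibility of continuous canonicalization \citep{dls}. Replacing triangles by M\"obius bands goes back to Pontryagin \citep{pontryagin}. Alpert, Balitskiy and Guth \citep{abg} show that Urysohn width can drop on passing to a covering space, which is a related effect. Lemma~\ref{lem:lift} is a standard construction, and stronger forms are known \citep{dran}. The proof of Lemma~\ref{lem:fill} uses a sequence of chain homotopies modeled on Steenrod's cup-$i$ construction \citep{steenrod}, and the use of chain maps in place of continuous maps follows \citep{goaoc}. We are not aware of an earlier statement of Lemma~\ref{lem:fill} or of its consequence for invariant summaries.

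\section{Discussion}
We have shown that requiring an invariant state can remove all the memory savings of a recurrent model whose output is already invariant. In our examples the order-dependent behavior is confined to the first step, where the network picks a reference element. A version of \eqref{eq:sire} that omits the initial state would not penalize these networks. It would not certify invariance either, so it would have to be combined with a penalty on outputs. We have not tested this empirically.

Our lower bounds are worst-case statements. The constant in Theorem~\ref{thm:main} is exact only on $Z$ and when $n-1$ is a power of two. Even $k\ge4$ is handled by ignoring a coordinate, but the construction does not cover $k=1,2$. Theorem~\ref{thm:cheap} controls the dimension of the new state and not the size of the new cell. It would be interesting to know whether an exactly output invariant ReLU network can always be made commutative with polynomially many neurons.

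\section{Broader Impact}
This work is theoretical. It may inform the choice between soft and exact invariance, and we foresee no direct societal risk.

\appendix
\section*{Appendix A}
\subsection*{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
The disjoint union $Y$ of the $Y_i$ is metrizable and has dimension $r$. The inclusions define a continuous map $Y\to Q$, which extends to the Stone--\v{C}ech compactification $\beta Y$. By (D4), it factors as $\beta Y\to Z\to Q$, with $Z$ compact metric and $\dim Z\le r$. Let $e_i$ be the restriction of the first map to $Y_i$. It is injective, so $\dim Z=r$. Embed $Z$ in $[0,1]^{2r+1}$ by (D1). Extending each coordinate of $Z\to Q$ by Tietze's theorem gives $\ell$.
\end{proof}

Lemma~\ref{lem:fill} follows by iterating an algebraic doubling step. Let $T$ denote the swap $a\otimes b\mapsto b\otimes a$. Over $\mathbb F_2$ it commutes with the boundary $\partial$, and $(1+T)^2=0$.

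\begin{lemma}\label{lem:double}
Let $s\ge1$, and let $B$ be a finite simplicial complex of dimension at most $2s$. For a simplex $\sigma$ of $B$, put $C^\sigma=C_*(\sigma^{(s)})$. There are linear maps $c_0,c_1:C_*(B)\to C_*(B^{(s)})\otimes C_*(B^{(s)})$, of degrees $0$ and $-1$, such that $c_0(\sigma),c_1(\sigma)\in C^\sigma\otimes C^\sigma$ for every $\sigma$, $c_0(v)=v\otimes v$ for every vertex $v$, and
\[
\partial c_0+c_0\partial=(1+T)c_1 .
\]
\end{lemma}

\begin{proof}
Let $\widetilde C^\sigma\subset C^\sigma$ be the kernel of the augmentation, which sends vertices to $1$ and higher simplices to $0$. Define
\[
I^\sigma=\widetilde C^\sigma\otimes\widetilde C^\sigma,\qquad
J^\sigma=\widetilde C^\sigma\otimes C^\sigma+C^\sigma\otimes\widetilde C^\sigma .
\]
These are $T$-stable subcomplexes, and they increase with $\sigma$. Call a linear map $c$ on $C_*(B)$ an \emph{$I$-map} if $c(\sigma)\in I^\sigma$ for every $\sigma$, and define $J$-maps likewise. Put $\D c=\partial c+c\partial$. The operator $\D$ lowers degree by one, commutes with $T$, preserves both classes of maps, and satisfies $\D^2=0$. We need two facts about homogeneous maps.

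\emph{Fact 1. If $z$ is a $J$-map and $(1+T)z$ is an $I$-map, then $z=(1+T)c+z'$ for a $J$-map $c$ and an $I$-map $z'$ of the same degree as $z$.}

Fix $\sigma$ and a vertex $v$ of $\sigma$. We have
\[
J^\sigma=I^\sigma\oplus(v\otimes\widetilde C^\sigma)\oplus(\widetilde C^\sigma\otimes v).
\]
Write $z(\sigma)=z'(\sigma)+v\otimes a+b\otimes v$ accordingly. The hypothesis forces $a=b$, so we may take $c(\sigma)=v\otimes a$.

\emph{Fact 2. If $z$ is an $I$-map of negative degree and $\D z=0$, then $z=\D y$ for an $I$-map $y$.}

The $s$-skeleton of a simplex has no reduced homology below degree $s$. By the K\"unneth formula, $I^\sigma$ has no homology below degree $2s$. Define $y$ by induction on $\dim\sigma$. The chain $z(\sigma)+y(\partial\sigma)$ lies in $I^\sigma$. It is a cycle, because $\partial z(\sigma)=z(\partial\sigma)$ by hypothesis and $\partial y(\partial\sigma)=z(\partial\sigma)$ by induction. Its degree is less than $\dim\sigma\le2s$. Hence it is the boundary of an element of $I^\sigma$, which we take as $y(\sigma)$.

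Now start with $c_0(v)=v\otimes v$ on vertices and $c_0=0$ on higher simplices. The map $\D c_0$ sends an edge $uv$ to $u\otimes u+v\otimes v$ and vanishes on all other simplices. It is therefore a $J$-map with $(1+T)\D c_0=0$. We construct $J$-maps $c_1,c_2,\dots$ and $I$-maps $z_0,z_1,\dots$ such that
\begin{equation}\label{eq:ladder}
\D c_i=(1+T)c_{i+1}+z_i,\qquad \deg c_i=-i,\quad \deg z_i=-i-1 .
\end{equation}
Fact 1 gives this for $i=0$. Given it for $i$, applying $\D$ shows that $(1+T)\D c_{i+1}=\D z_i$ is an $I$-map, so Fact 1 gives it for $i+1$.

For $i\ge2s$ we have $z_i=0$ for reasons of degree. We eliminate the remaining $z_i$ in decreasing order of $i$. Suppose $z_{i+1}=0$. Then \eqref{eq:ladder} gives
\[
\D z_i=(1+T)\D c_{i+1}=(1+T)^2c_{i+2}=0 .
\]
By Fact 2, $z_i=\D y$ for an $I$-map $y$. Replace $c_i$ by $c_i+y$ and $z_i$ by $0$. If $i\ge1$, also replace $z_{i-1}$ by $z_{i-1}+(1+T)y$. All the equations \eqref{eq:ladder} still hold.

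At the end $z_0=0$, which is the required identity. The map $c_0$ has changed only by an $I$-map, and $I^v=0$ for a vertex $v$. So we still have $c_0(v)=v\otimes v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fill}]
For $q=1$, order the vertices of $B$ and regard each simplex as a singular simplex.

Suppose the lemma holds for $q$. Put $s=rq$ and let $\dim B\le2s$. Apply the lemma to $B^{(s)}$ to obtain $\gamma:C_*(B^{(s)})\to S_*(P)$, where $P=\SP^q(B^{(r)})$. Let
\[
\mu:S_*(P)\otimes S_*(P)\longrightarrow S_*(P\times P)\longrightarrow S_*\big(\SP^{2q}(B^{(r)})\big)
\]
be the Eilenberg--Zilber shuffle map followed by the map induced by the union of multisets. The shuffle map sends a product of two simplices to the sum of the simplices in its standard triangulation. It is a chain map and commutes with exchanging the factors. Since union is commutative, $\mu T=\mu$.

With $c_0,c_1$ from Lemma~\ref{lem:double}, set $\gamma'=\mu\,(\gamma\otimes\gamma)\,c_0$. Then
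\[
\partial\gamma'+\gamma'\partial=\mu(\gamma\otimes\gamma)(1+T)c_1=\mu(1+T)(\gamma\otimes\gamma)c_1=0,
\]
so $\gamma'$ is a chain map. It sends each vertex to a point. Finally, $c_0(\sigma)\in C^\sigma\otimes C^\sigma$, and $\gamma$ sends $C^\sigma$ to chains supported in $\SP^q(\sigma^{(r)})$. Hence $\gamma'(\sigma)$ is supported in $\SP^{2q}(\sigma^{(r)})$.
\end{proof}

\section*{Appendix B}
\subsection*{Proofs for Section~\ref{sec:diam}}

\begin{proof}[Proof of Lemma~\ref{lem:compose}]
Choose $A\approx A'$ with $x\in A'$ and $A=\{a_1,\dots,a_t\}\subset V$, where $t\le c'$. For each $i$, choose $A_i\subset U$ with $|A_i|\le c$ and $A_i\approx\{a_i\}+E_i$. Then
\[
\sum_iA_i\ \approx\ A+\sum_iE_i\ \approx\ A'+\sum_iE_i .
\]
The left side lies in $U$ and has size at most $cc'$, and the right side contains $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Let $v$ be the common point, and suppose the conclusion fails for $d+1$ indices, say $0,\dots,d$. For each of them, choose $x_i\in U_i$ that the union of the other sets does not hide at cost $d+1$, and a path $p_i:[0,1]\to U_i$ from $v$ to $x_i$. For $z\in[-1,1]^{d+1}$, define the sequence
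\[
A(z)=\big(p_0(\max(z_0,0)),\dots,p_d(\max(z_d,0))\big).
\]
We claim that there are $z,z'$ and $i$ with $z_i=1$ and $z'_i\le0$ such that $A(z)$ and $A(z')$ lead to the same state. For a continuous RNN, apply the Borsuk--Ulam theorem to $z\mapsto f(s_0,A(z))\in\R^d$ on the boundary of the cube. This gives a pair $z'=-z$, and some coordinate of $z$ is $\pm1$. If there are at most $2^d$ states, two distinct points of $\{0,1\}^{d+1}$ give the same state. In both cases, exchanging $z$ and $z'$ if necessary proves the claim.

The sequence $A(z)$ contains $x_i$. The sequence $A(z')$ has $v$ in position $i$, so it lies in $\bigcup_{l\ne i}U_l$. This union therefore hides $x_i$ at cost $d+1$, a contradiction.
\end{proof}

\end{document}
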